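# A SHORT PROOF OF KLEE'S BOUNDS FOR POLYTOPE PAIRS

Claude

*Autonomous unpublished manuscript*

## Introduction

A $d$-dimensional polytope is *simple* if each of its vertices lies in exactly $d$ facets. Let $3\le d\le u<n$. Following Klee [9], we call $(P,F)$ a *polytope pair of class* $(d,n,u)$ if $P$ is a simple $d$-polytope with $n$ facets and $F$ is a facet that meets exactly $u$ of the others. Thus $F$ is a simple $(d-1)$-polytope with $u$ facets. We write $v(\cdot)$ for the number of vertices, and $v(P\sim F)$ for the number of vertices of $P$ outside $F$. With $a=[d/2]$ and $b=[(d-1)/2]$, put

$$\gamma(d,n)=\binom{n-d+a}{a}+\binom{n-d+b}{b}.$$

Barnette [2] proved that a simple $d$-polytope with $n$ facets has at least $(n-d)(d-1)+2$ vertices, and McMullen [10] proved that it has at most $\gamma(d,n)$. Klee extended both bounds to pairs in Theorem 1 below. His proof assumes the two classical theorems. For the lower bound it also uses a reduction that removes simplex facets, the theory of strong cell complexes, and steps from inside Barnette's argument. The maximizing example relies on the Bruggesser–Mani theorem.

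Billera and Lee [4] later treated faces of all dimensions by means of $h$-vectors and the $g$-theorem, and Barnette, Kleinschmidt and Lee [3] allowed $F$ to be a face of any dimension. The lower bound for $v(P\sim F)$ is also a case of Kalai's theorem on manifolds with boundary [8], which rests on the rigidity of frameworks.

The proof given here uses none of these results, and the bounds of Barnette and McMullen are obtained along the way. The minima come from one weighted count of vertices (section 1), and the maxima from one triangular matrix (section 2). Two entries of Klee's table refer to supplementary theorems. These are proved in section 3, so that the whole statement is covered.

THEOREM 1. *For $3\le d\le u<n$, the extreme values over all polytope pairs of class $(d,n,u)$ are these:*

| *function* | *minimum* | *maximum* |
|---|---|---|
| $v(F)$ | $(u-d)(d-2)+d$ | $\gamma(d-1,u)$ |
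| $v(P)$ | $(n-d)(d-1)+2$ | (*see Theorem* 3) |
| $v(P\sim F)$ | $(n-u-2)(d-1)+u$ | $\gamma(d,n-1)+d-u-1$ |
| $\dfrac{v(P\sim F)}{v(F)}$ | (*see Theorem* 2) | $\dfrac{\gamma(d,n-1)+d-u-1}{(u-d)(d-2)+d}$ |

THEOREM 2. *For $3\le d\le u<n$, let $\rho$ be the minimum of $v(P\sim F)/v(F)$ in the class $(d,n,u)$. For $d\le t\le u$, let*

$$\beta_t=\frac{\binom{t-1-a}{b}+u-t+(n-u-1)(d-1)}{\gamma(d-1,t)+(u-t)(d-2)}.$$

*Then $\rho\le\min_t\beta_t$, and $\rho=\beta_d$ if $d\le4$ or $u=d$ or $u=n-1$. As $n\to\infty$, we have $\rho/n\to(d-1)/\gamma(d-1,u)$ when $d$ and $u$ are fixed, and $\rho\to1/(d-2)$ when $d$ and $n-u$ are fixed.*

THEOREM 3. *For $3\le d\le u<n$, the maximum $M$ of $v(P)$ in the class $(d,n,u)$ satisfies*

$$\gamma(d,n-1)+(u-d)(d-3)+d-1\le M\le\gamma(d,n).$$

*The first inequality is an equality if $d\le5$ or $u=d$. The second is an equality exactly when $d=3$ or $u=n-1$. In the class $(d,d+3,d+1)$, $M=2k^2+2k+1$ for $d=2k$ and $M=2k^2$ for $d=2k-1$.*

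Several ideas are borrowed. Removing a facet and counting the vertices that are then covered only once is Barnette's device [2], [5, §19]. The changes made here are to weight the facets, to let the family of facets become disconnected, and to replace higher connectivity of graphs by a walk around a polygon. Lemma 3 is the argument of Alon and Kalai [1], with monomials in the dual variables of a linear program in place of their set-pair inequality. Duality was used for the same bound by Clarkson [6]. The deletion of $F$ in section 2 is Klee's idea, and the examples for Theorems 1 and 2 are his, though the maximizing one is obtained here by a single cut. Inequality (7) is due to Billera and Lee [4].

Only elementary properties of polytopes are assumed. In particular, the graph of a polytope is connected. In a simple $d$-polytope, any $j$ facets with a common point meet in a simple $(d-j)$-face, and small perturbations of the facet inequalities preserve the combinatorial type.

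## 1. Minima

Truncating a vertex of a polytope pair increases the quadruple $(n,\,u,\,v(F),\,v(P\sim F))$ by

$$(1,1,d-2,1)\ \text{ if the vertex is in }F,\qquad (1,0,0,d-1)\ \text{ if it is not.}\tag{1}$$

Start with a simplex and one of its facets, and make $u-d$ truncations of the first kind and $n-u-1$ of the second. The resulting pair attains the first three minima of Theorem 1.

For the lower bounds, fix a pair $(P,F)$ of class $(d,n,u)$. Give each nonempty set $S\subset P$ the *weight*

$$w(S)=\begin{cases}1&\text{if $S$ meets $F$,}\\ d-1&\text{if $S$ misses $F$.}\end{cases}$$

A vertex is *private* for a family of facets if it lies in exactly one member of the family.

LEMMA 1. *Let $Q$ be $P$ or a facet of $P$ other than $F$. Let $\mathbf C$ be a nonempty family of facets of $Q$, not including $Q\cap F$, whose union $U$ misses some vertex of $Q$. Then at least $w(U)$ private vertices lie outside $F$.*

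*Proof.* Let $e=\dim Q\ge d-1$. If an edge of $Q$ leads from a vertex outside $U$ to a vertex $q\in U$, then $q$ is private: the edge lies in all but one of the facets of $Q$ at $q$, and no facet containing the edge belongs to $\mathbf C$. Since the graph of $Q$ is connected, there is such an edge $[p,q]$. Let $H_1,\dots,H_{e-1}$ be the facets of $Q$ that contain it.

For each $i$, the facets $H_j$ with $j\ne i$ meet in a polygon (which is $Q$ itself if $e=2$). This polygon meets $H_i$ in $[p,q]$, and its other edge at $q$ lies in $U$. Walk around the polygon from $p$, away from $q$, and let $q_i$ be the first vertex reached in $U$. Then $q_i$ is private and $q_i\neq q$. Hence $q_i$ lies in every $H_j$ except $H_i$.

Thus $q,q_1,\dots,q_{e-1}$ are $e$ distinct private vertices. If $U$ misses $F$, they all lie outside $F$. Otherwise $Q\cap F$ is a facet of $Q$ not in $\mathbf C$. Then either $q\notin F$, or $Q\cap F$ is some $H_i$ and $q_i\notin F$. ∎

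For a family $\mathbf C$ of facets of $P$, let $m(\mathbf C)$ count the vertices outside $F$ that lie in two or more members of $\mathbf C$.

LEMMA 2. *Let $\mathbf C$ be a nonempty family of facets of $P$, not including $F$, whose union $U$ is connected and misses some vertex of $P$. Then*

$$m(\mathbf C)+w(U)\ge\sum_{H\in\mathbf C}w(H).$$

*Proof.* We use induction on the size of $\mathbf C$, the case of one facet being trivial. By Lemma 1, some $G\in\mathbf C$ contains a private vertex. Let $U_1,\dots,U_k$ be the connected components of the union of the other members, and let $\mathbf C_i$ consist of the members that make up $U_i$. Each $U_i$ meets $G$ and misses that private vertex.

Apply Lemma 1, with $Q=G$, to the facets of $G$ cut out by members of $\mathbf C_i$. It gives $w(G\cap U_i)$ vertices outside $F$ that lie in $G$ and in exactly one member of $\mathbf C_i$. They are counted by $m(\mathbf C)$ but not by $m(\mathbf C_i)$. As the $U_i$ are disjoint,

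$$m(\mathbf C)\ge\sum_i\bigl(m(\mathbf C_i)+w(G\cap U_i)\bigr).$$

Each $w(G\cap U_i)$ is at least as large as both $w(G)$ and $w(U_i)$, while $w(U)$ equals one of $w(G),w(U_1),\dots,w(U_k)$. Matching terms therefore gives

$$w(U)+\sum_i w(G\cap U_i)\ge w(G)+\sum_i w(U_i).$$

Add the two inequalities and apply the inductive hypothesis to each $\mathbf C_i$. ∎

Now choose a vertex of $F$ and consider the facets of $P$ that miss it. Of these, $u-d+1$ have weight $1$ and $n-u-1$ have weight $d-1$. Let $U$ be a component of their union, made up of the family $\mathbf C$. By Lemma 1, $U$ contains at least $m(\mathbf C)+w(U)$ vertices outside $F$, and by Lemma 2 this is at least the total weight of $\mathbf C$. Summing over the components,

$$v(P\sim F)\ge(n-u-1)(d-1)+u-d+1=(n-u-2)(d-1)+u.\tag{2}$$

Barnette's bound follows by induction on $d$. It is trivial for polygons. In dimension $d-1$ it says that $v(F)\ge(u-d)(d-2)+d$, and adding (2) gives $v(P)\ge(n-d)(d-1)+2$. This proves the first three minima of Theorem 1.

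## 2. Maxima

The examples come from the duals of the cyclic polytopes (Gale [7]), which we recall in a convenient form. For $2\le d<n$, let $K(d,n)$ be the set of real polynomials $f(s)$ of degree at most $d$ such that $f(1),\dots,f(n)$ are nonnegative and have sum $1$. No member has more than $d$ zeros, so this is a simple $d$-polytope whose vertices are the members with $d$ zeros in $\{1,\dots,n\}$. Each equation $f(i)=0$ defines a facet, as $(s-i)^2$ shows.

The vertices with positive leading coefficient correspond to the zero sets made of $a$ disjoint pairs of consecutive integers, preceded by $1$ when $d$ is odd. There are $\binom{n-d+a}{a}$ of these. The other vertices vanish at $n$, and division by $n-s$ reduces their count to the preceding one for $(d-1,n-1)$, which is $\binom{n-d+b}{b}$. Hence $K(d,n)$ has $\gamma(d,n)$ vertices. Those with $f(n)\ne0$ have positive leading coefficient and zeros in $\{1,\dots,n-1\}$, so they number $\binom{n-1-d+a}{a}$.

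For $d\le t\le u$, form the wedge $\{(f,z): f\in K(d-1,t),\ 0\le z\le f(t)\}$. With its base $z=0$, it is a pair of class $(d,t+1,t)$ having $\gamma(d-1,t)$ vertices in the base and $\binom{t-1-a}{b}$ outside it. The truncations (1) turn it into a pair of class $(d,n,u)$ with

$$v(F)=\gamma(d-1,t)+(u-t)(d-2),\qquad v(P\sim F)=\binom{t-1-a}{b}+u-t+(n-u-1)(d-1).\tag{3}$$

For $t=u$ this has $v(F)=\gamma(d-1,u)$.

We next construct a pair of class $(d,n,u)$ with

$$v(F)=(u-d)(d-2)+d,\qquad v(P\sim F)=\gamma(d,n-1)+d-u-1.\tag{4}$$

If $n=d+1$, a simplex will do. Otherwise let $E$ be the 2-face of $K(d,n-1)$ given by $f(1)=\dots=f(d-2)=0$. It meets each of the remaining $n-d+1$ facets, as $(s-1)\cdots(s-d+2)(s-i)^2$ shows, and so it is an $(n-d+1)$-gon. Let $X$ consist of $u-d+1$ consecutive vertices of $E$; this is not all of them.

Some affine function is negative on $X$ and positive at the other vertices of $E$. Add to it a large multiple of an affine function that vanishes on $E$ and is positive on the rest of $K(d,n-1)$. The zero set of the sum is a hyperplane that cuts off exactly the vertices in $X$. Let $P$ be what remains, and let $F$ be its new facet.

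No facet is lost in the cut. The facets meeting $F$ come from the $d-2$ facets that contain $E$ and from the $u-d+2$ that meet $E$ in an edge touching $X$, so there are $u$ of them. The vertices of $F$ correspond to the edges with just one end in $X$, and these number $d(u-d+1)-2(u-d)$. This gives (4).

For the upper bounds, let $\phi$ be a linear function with distinct values at the vertices of a simple polytope. The *index* of a vertex is the number of edges along which $\phi$ decreases from it.

LEMMA 3. *In a simple $d$-polytope with $n$ facets, at most $\binom{n-d+k}{k}$ vertices have index at most $k$. At most $\binom{n-1-d+k}{k}$ of them lie outside any given facet.*

*Proof.* Let the facet inequalities be $\ell_1\ge0,\dots,\ell_n\ge0$. The vectors $y\in R^n$ for which $\phi-\sum y_i\ell_i$ is constant form a flat $A$ of dimension $n-d$. At a vertex $p$, the $d$ functions $\ell_i$ that vanish are affine coordinates, with the edges at $p$ along the positive axes. Hence

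$$\phi=\phi(p)+\sum_i y_i^p\,\ell_i$$

for a unique $y^p\in A$ such that $y^p_i=0$ whenever $\ell_i(p)>0$. The index of $p$ is the number of negative coordinates of $y^p$.

Let $\mu_p$ be the product of the variables $y_i$ for which $y^p_i<0$, so that $\mu_p(y^p)\ne0$. If $q$ is a vertex with $\phi(q)<\phi(p)$, then some $i$ has $y_i^p<0$ and $\ell_i(q)>0$, whence $\mu_p(y^q)=0$. The matrix $(\mu_p(y^q))$ is thus triangular with nonzero diagonal, and the $\mu_p$ are linearly independent on $A$. The polynomials of degree at most $k$ on $A$ form a space of dimension $\binom{n-d+k}{k}$, which gives the first bound.

For vertices outside the facet $\ell_n=0$, the points $y^p$ lie in $A\cap\{y_n=0\}$. This flat has dimension $n-1-d$, and the same argument gives the second bound. ∎

Since $a+b=d-1$, each vertex has index at most $a$ for $\phi$ or at most $b$ for $-\phi$. So a simple $d$-polytope with $n$ facets has at most $\gamma(d,n)$ vertices, which is McMullen's bound. In particular $v(F)\le\gamma(d-1,u)$ for every pair of class $(d,n,u)$.

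It remains to prove that

$$v(P\sim F)\le\gamma(d,n-1)+d-u-1.\tag{5}$$

Both sides are $1$ when $n=d+1$, so let $n>d+1$. Place $P$ in a hyperplane of $R^{d+1}$ that misses the origin, and regard the $\ell_i$ as linear forms, with $\ell_n$ belonging to $F$. After a small perturbation, any $d+1$ of them are independent. Then

$$K=\{x:\ \ell_1(x),\dots,\ell_{n-1}(x)\ge0,\ \ \ell_1(x)+\dots+\ell_{n-1}(x)=1\}$$

is a simple $d$-polytope with $n-1$ facets. The hyperplane $\ell_n=0$ misses its vertices and divides it into two simple polytopes $K^+$ and $K^-$, on which $\ell_n\ge0$ and $\ell_n\le0$ respectively.

Since $K^+$ and $P$ are sections of the same cone, we may identify them. Then $(K^-,F)$ is also a polytope pair, with the same $u$, and (2) gives $v(K^-\sim F)\ge u-d+1$. Hence

$$v(P\sim F)+u-d+1\le v(K)\le\gamma(d,n-1),$$

which is (5). The pair (4) thus maximizes $v(P\sim F)$ and minimizes $v(F)$, so it also maximizes their quotient. All six explicit entries of Theorem 1 are now proved.

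## 3. The two remaining entries

Given $(P,F)$, choose $\phi$ so that the vertices of $F$ are higher than all the others. A generic linear function close to the linear part of $-\ell_n$ will serve.

*Proof of Theorem 2.* The pairs (3) show that $\rho\le\beta_t$. If $d\le4$ or $u=d$, the two bounds for $v(F)$ in Theorem 1 coincide, and (2) gives $\rho=\beta_d$. The first limit follows from

$$\frac{(n-u-2)(d-1)+u}{\gamma(d-1,u)}\le\rho\le\beta_u.$$

Let $r=v(P\sim F)$, so that $r\ge n-d$ by (2). Every vertex outside $F$ except the lowest has a descending edge, so at least $r-1$ edges miss $F$. Each vertex of $F$ has one neighbor outside $F$, and therefore $v(F)\le dr-2(r-1)=(d-2)r+2$. Consequently

$$\frac{n-d}{(n-d)(d-2)+2}\le\rho\le\beta_d=\frac{(n-u-2)(d-1)+u}{(u-d)(d-2)+d}.\tag{6}$$

The two ends of (6) agree when $u=n-1$, and both tend to $1/(d-2)$ when $d$ and $n-u$ are fixed. ∎

*Proof of Theorem 3.* The lower bound is the value of $v(P)$ for the pair (4).

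Let $h_i$ count the vertices of index $i$. Counting $j$-faces by their highest vertices shows that there are $\sum_i\binom ij h_i$ of them, so the $h_i$ do not depend on $\phi$. Comparing $\phi$ with $-\phi$ gives $h_i=h_{d-i}$, and hence $v(P)=\sum_{i\le a}h_i+\sum_{i\le b}h_i$.

The index in $P$ of a vertex of $F$ exceeds its index in $F$ by one. Lemma 3, applied outside $F$ and then to $F$ itself, gives

$$\sum_{i\le k}h_i\le\binom{n-1-d+k}{k}+\binom{u-d+k}{k-1}.$$

Adding the cases $k=a$ and $k=b$, we obtain

$$M\le\gamma(d,n-1)+\gamma(d-2,u-1).\tag{7}$$

If $d\le5$ or $u=d$, then $\gamma(d-2,u-1)=(u-d)(d-3)+d-1$, so (7) meets the lower bound.

Pascal's rule gives $\gamma(d,n)=\gamma(d,n-1)+\gamma(d-2,n-2)$. The term $\gamma(d-2,u-1)$ is constant in $u$ when $d=3$, and strictly increasing when $d\ge4$. Thus $M\le\gamma(d,n)$ always, with equality for $d=3$ and strict inequality for $d\ge4$, $u<n-1$. For $d\ge4$ it follows that $K(d,n)$, with any of its facets, has class $(d,n,n-1)$. So equality holds when $u=n-1$.

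Finally, let $d=2k$ or $d=2k-1$. For the class $(d,d+3,d+1)$, the right side of (7) is $2k^2+2k+1$ or $2k^2$ respectively. In the product of a $k$-simplex and a $(d-k)$-simplex, truncate a face that is the product of a facet of the first factor and a vertex of the second. This face meets all but one of the $d+2$ facets, so the resulting pair has the required class. The face has $k$ vertices, with $d-k+1$ edges leaving it at each. Hence

$$v(P)=(k+1)(d-k+1)-k+k(d-k+1),$$

which is $2k^2+2k+1$ or $2k^2$ respectively. ∎
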